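\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Fmax}{F_{\max}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\sign}{sign}

\title{The Complexity of Scheduled SGD\\ for Generalized Lipschitz Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic convex optimization in which the root mean square of the subgradient estimator is at most $M_0+M_1[f(x)-f^*]$. With exact subgradients, a predefined stepsize schedule makes projected gradient descent near-optimal. With noise, clipped AdamW is near-optimal, and it was open whether a schedule can do the same for SGD. We determine the complexity of projected SGD with the best predefined schedule. Up to logarithmic factors, expected error $\epsilon$ on a ball of radius $R$ takes $\kappa_0^2\kappa_1^2+\kappa_1^6$ iterations, where $\kappa_0=RM_0/\epsilon$ and $\kappa_1=RM_1$. Hence no schedule matches AdamW. The schedule that attains this bound repeats its warm-up many times, and we prove that this is unavoidable. Every schedule with one warm-up and one decay needs exponentially many iterations in $\kappa_1$, even in two dimensions. With $m$ warm-ups, the logarithm of the optimal iteration count is $\Theta(\kappa_1/m+\ln\kappa_0)$.
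\end{abstract}

\section{Introduction}

Let $f\colon\R^d\to\R$ be convex, but not necessarily differentiable. We study the problem
\begin{equation}\label{eq:main}
  \min_{x\in\R^d} f(x),
\end{equation}
given that some minimizer $x^*$ lies in the ball $Q=\{x:\norm{x}\le R\}$. We write $f^*=f(x^*)$, fix a subgradient $\nabla f(x)\in\partial f(x)$ at each point, and call it the gradient.

\subsection{Generalized Lipschitz Functions}

The function is accessed through an oracle $\nabla_\xi f(x)$, where $\xi\sim\mathcal D$, such that
\begin{equation}\label{ass}\tag{A}
  \E[\nabla_\xi f(x)]=\nabla f(x),\qquad
  \E\norm{\nabla_\xi f(x)}^2\le\big(M_0+M_1[f(x)-f^*]\big)^2
  \quad\text{for all }x\in\R^d .
\end{equation}
An \emph{instance} is a pair of such a function and such an oracle, in any dimension. For a target accuracy $\epsilon>0$, its difficulty is measured by
\[
  \kappa_0=RM_0/\epsilon,\qquad \kappa_1=RM_1 .
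\]
We consider the range $\kappa_0\ge\kappa_1\ge1$. For $\kappa_1<1$, the second moment is $O(M_0^2)$ on all of $Q$, and the classical theory applies.

Bounds of this kind go back to \citet{grimmer}, and the affine case was developed by \citet{kovalev}. \citet{km} allow the right-hand side $\ell^2([f(x)-f^*]^2)$ for any positive non-decreasing concave function $\ell^2$. Their class contains \eqref{ass}. Conversely, by their Lemma~6, each of their assumptions implies \eqref{ass} with $M_0=\ell(\epsilon^2)$ and $M_1=M_0/\epsilon$. Their Theorem~3 shows that, under \eqref{ass}, scalar-stepsize clipped AdamW reaches expected error $\epsilon$ in
\begin{equation}\label{eq:adamw}
  O\big(\kappa_0^2\ln(e+[f(x_0)-f^*]/\epsilon)\big)\le O\big(\kappa_0^2(\kappa_1+\ln\kappa_0)\big)
\end{equation}
iterations. The second bound accounts for the fact that the initial gap can be exponential in $\kappa_1$.

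\subsection{Stepsize Schedules}

Projected SGD draws independent samples $\xi_k\sim\mathcal D$ and iterates
\begin{equation}\label{eq:sgd}
  x_0=0,\qquad x_{k+1}=\proj_Q\big(x_k-\eta_k\nabla_{\xi_k}f(x_k)\big),\qquad k=0,\dots,K-1 .
\end{equation}
A \emph{schedule} is a deterministic sequence $\eta_0,\dots,\eta_{K-1}>0$. It may depend on $M_0,M_1,R,\epsilon$ in any way. An \emph{output} is any random point $\hat x$ in the convex hull of $x_0,\dots,x_K$. This covers the last iterate, the best iterate and all weighted averages.

We count warm-ups as follows. A schedule has \emph{at most $m$ peaks} if, for every $\theta>0$, the set $\{k:\eta_k\ge\theta\}$ is a union of at most $m$ intervals of integers. Constant, polynomial, cosine and linear-decay schedules have one peak, with or without an initial warm-up. So does the warm-up--stable--decay schedule.

\citet{km} prove that a schedule with warm-up and decay is near-optimal when the gradients are exact, and they leave the stochastic case open. Thus it was unknown whether the advantage of AdamW over SGD on this class survives when SGD is given a good schedule. To our knowledge, no bound polynomial in $\kappa_1$ was available for \eqref{eq:sgd}.

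\subsection{Summary of Contributions}

We settle this question with matching upper and lower bounds.
\begin{enumerate}[label=\bf(\roman*)]
  \item Section~\ref{sec:lb} shows that every schedule needs $\tilde\Omega(\kappa_0^2\kappa_1^2+\kappa_1^6)$ iterations to reach expected error $\epsilon$. The first term already holds with constant probability, on instances that AdamW solves in $O(\kappa_0^2)$ iterations.
  \item Section~\ref{sec:peaks} shows that a schedule with at most $m$ peaks needs $\exp(\Omega(\kappa_1/m))$ iterations. In particular, all the standard schedules listed above are exponentially slower than AdamW in expectation.
  \item Section~\ref{sec:ub} constructs a schedule with repeated warm-ups whose last iterate matches the first bound up to logarithmic factors. The same construction gives the right order of the exponent in the second bound, for every $m$.
\end{enumerate}

\textbf{Notation.} The norm is Euclidean, $r_+=\max\{r,0\}$, and $\ln_+r=(\ln r)_+$. The letters $c,C$ denote positive universal constants. A tilde hides only powers of $\ln(e\kappa_0)$. In particular, it never hides the logarithm of the initial gap.

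For $b>0$, replacing $f$ with $x\mapsto(M_1/M_0)[f(bx/M_1)-f^*]$ and multiplying all stepsizes by $M_0M_1/b^2$ gives an equivalent problem with
\[
  f^*=0,\qquad M_0=M_1=b,\qquad R=\kappa_1/b,\qquad \epsilon=\kappa_1/\kappa_0\le1 .
\]
Lemmas and proofs use these \emph{normalized units}, with $b=2$ for the lower bounds and $b=1$ for the upper bound. Theorems use the original units.

\section{Lower Complexity Bounds for Arbitrary Schedules}\label{sec:lb}

Our hard instances are built from a function that grows exponentially until its slope reaches $\mu>0$, and linearly afterwards:
\[
  \phi_\mu(r)=\int_0^{r_+}\min\{e^t,\mu\}\,\mathrm dt .
\]
It is convex and non-decreasing, and direct computation gives
\begin{equation}\label{eq:phi}
\begin{gathered}
  \partial\phi_\mu(r)\subset\big[0,\min\{\mu,1+\phi_\mu(r)\}\big],\qquad \phi_\mu(r)\le e^{r_+}-1,\\
  \phi_\mu'(r)=\mu\quad\text{and}\quad\phi_\mu(r)\ge\mu(r-\ln_+\mu)\qquad\text{for }r>\ln_+\mu .
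\end{gathered}
\end{equation}
Fix a level $F>0$ and let $G=1+F$, $\mu=16F/R$ and $\nu=2048KG$. For $x=(s,u,y,z,\chi)\in\R^4\times\R^{2K}$, define
\begin{equation}\label{eq:hard}
  f(x)=\max\big\{\phi_\mu(R/2-s),\ \phi_\nu(u+|y|+\ln G-1)\big\}.
\end{equation}

To get below the level $F$, SGD must travel a distance of order $R$ along $s$, through a gently sloping valley with steep walls in the direction $y$. The oracle occasionally kicks the iterate up a wall. There the gap is large, so \eqref{ass} permits much more noise. The oracle uses this noise to hide the gradient until the next large step, and then to throw the iterate far outside $Q$. The projection shrinks all coordinates and so erases the progress along $s$.

A kick of length about $\sqrt n$ lets the oracle hide the gradient for $n$ steps. For this reason, a schedule gains nothing by placing small corrective steps between its large ones. Lemma~\ref{lem:level} makes this precise. Only the stepsizes within a polynomial factor of $1/G$ enter the bound, which will let us add up the costs of different levels.

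\begin{lemma}\label{lem:level}
Let $b=2$, $R\ge2^{13}$ and $G\le e^{R/8}$. Given a schedule of length $K$, let $n_F$ be the number of indices $k$ with $1/(2K\nu)\le\eta_k<4R/G$, and let
\[
  N=\Big(\frac{R^2G}{2048F}\Big)^2,\qquad L=\ln(3KN).
\]
There is an oracle that makes \eqref{eq:hard} an instance with $f^*=0$ and $f(x_0)\le8F$, and such that
\[
  \Prob\big(f\ge2F\text{ on the convex hull of }x_0,\dots,x_K\big)\ge\exp(-CL^2n_F/N).
\]
\end{lemma}

We apply the lemma once with $F=\epsilon$, and once with the exponentially high level to which the schedule devotes the fewest steps.

\begin{theorem}\label{thm:lb}
Let $\kappa_0\ge\kappa_1\ge2^{14}$. Consider any schedule of length $K$, and let $\Lambda=\ln(K\kappa_0)$.
\begin{enumerate}[label=\rm(\alph*)]
  \item If $K\Lambda^2\le c\kappa_0^2\kappa_1^2$, there is an instance with $f(x_0)-f^*\le8\epsilon$ on which every output satisfies $\Prob(f(\hat x)-f^*\ge2\epsilon)\ge3/4$.
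  \item If $K\Lambda^3\le c\kappa_1^5$, the same holds without the bound on the initial gap.
  \item If $K\Lambda^3\le c\kappa_1^6$, there is an instance on which every output satisfies $\E[f(\hat x)-f^*]>\epsilon$.
\end{enumerate}
\end{theorem}

By \eqref{eq:adamw}, AdamW solves the instance in part~(a) in $O(\kappa_0^2)$ iterations. Hence the deterministic guarantee of \citet{km} has no stochastic counterpart: every schedule loses a factor of $\tilde\Omega(\kappa_1^2)$, even if it is tuned to the initial gap.

The closest earlier lower bounds concern constant stepsizes and AdaGrad-Norm \citep[Appendix~A]{kovalev}, or constant stepsizes under generalized smoothness \citep{zhang,alimisis}. They do not rule out warm-up. \citet{jin} use a rare shock to separate Adam from SGD with time-varying stepsizes, but their separation is in the dependence on the confidence level. Our oracle borrows two known devices: hiding a gradient with a Bernoulli variable \citep{arjevani}, and storing past randomness in spare coordinates of the iterate \citep{schliserman}.

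\section{Lower Complexity Bounds for Schedules with Few Warm-ups}\label{sec:peaks}

For schedules of the usual shape, a much stronger bound holds on a simpler instance. With $\mu=e^{R/4}$, consider
\begin{equation}\label{eq:hard2}
  f(s,y)=\phi_\mu(R-s)+e^{|y|}-1,\qquad
  \nabla_\xi f(x)=\nabla f(x)+65K\sigma B\,[1+f(x)]\,\be_y,
\end{equation}
where $\sigma$ is a fair sign and $B$ is an independent Bernoulli variable with mean $(65K)^{-2}$. Small steps barely move $s$. During a run of large steps, a single shock starts an oscillation in $y$ that sustains itself and blocks progress along $s$ until the run ends. So one shock per peak is enough to keep the gap exponentially large.

\begin{theorem}\label{thm:peaks}
Let $\kappa_0\ge\kappa_1\ge8$, $m\ge1$, and
\[
  K<\tfrac1{65}\exp\big(\kappa_1/(16m)\big).
\]
There is a two-dimensional instance on which $\E[f(\hat x)-f^*]>\epsilon$ for every schedule of length $K$ with at most $m$ peaks and every output $\hat x$.
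\end{theorem}

The instance does not depend on the schedule, so tuning on the instance itself does not help. The mechanism of a rare event followed by a self-sustaining oscillation is also behind the divergence of the Euler scheme for stochastic differential equations with superlinear coefficients \citep{hjk}.

\section{Near-Optimal Schedule}\label{sec:ub}

Any large step can trigger a shock, so one might expect the expected error to be exponentially large for every schedule of polynomial length. We show that this is false. A new warm-up from a very small stepsize repairs an earlier failure. It can fail in turn, but a shorter warm-up is much less likely to disturb an iterate that is already good. We therefore use a sequence of warm-ups, each of which stops earlier than the one before.

Given parameters $\delta\in(0,1/8]$ and $\rho\ge20$, define a geometric warm-up with a cap:
\begin{equation}\label{eq:base}
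  h_t=\min\Big\{\frac{\gamma(1+\gamma)^tR^2}{\Fmax},\ \frac{\delta\epsilon}{M_0^2\kappa_1^2}\Big\},
  \qquad\text{where}\quad \gamma=\frac{\delta}{\kappa_1^4},\quad \Fmax=\frac{M_0}{M_1}e^{2\kappa_1}.
\end{equation}
The \emph{cycle of level $F$} is the shortest prefix $h_0,\dots,h_{n-1}$ whose sum is at least $R^2/F$. Our schedule concatenates the cycles of levels
\begin{equation}\label{eq:levels}
  F_j=\rho^j\epsilon,\qquad j=0,\dots,m-1,\qquad\text{where}\quad m=\lceil\log_\rho(\Fmax/\epsilon)\rceil .
\end{equation}
Each cycle is non-decreasing, so the schedule has at most $m$ peaks.

The analysis compares SGD with the exact proximal point method. As long as the two trajectories stay within distance $1/M_1$, the deterministic one controls the noise. In Lemmas~\ref{lem:track} and~\ref{lem:cycle}, SGD starts from an arbitrary point $x_0\in Q$.

\begin{lemma}\label{lem:track}
Let $b=1$, and run SGD with any positive stepsizes $h_0,\dots,h_{n-1}$. Define $\bar x_0=x_0$ and
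\[
  \bar x_{t+1}=\operatorname*{argmin}_{x\in Q}\Big[f(x)+\frac{\norm{x-\bar x_t}^2}{2h_t}\Big],\qquad
  a_t=1+f(\bar x_t),\qquad H_t=h_{n-1}+\sum_{i=t}^{n-1}h_i .
\]
Let $A$ be the event that $\norm{x_t-\bar x_t}\le1$ for all $t\le n$. Then $\Prob(A^c)\le22\sum_{t<n}h_t^2a_t^2$, and for all $x\in Q$,
\begin{equation}\label{eq:last}
  \E[f(x_n)\one_A]\le f(x)+\frac{\norm{x_0-x}^2}{2H_0}+4\sum_{t<n}\frac{h_t^2a_t^2}{H_{t+1}}+4h_{n-1}a_n^2 .
\end{equation}
\end{lemma}

The first bound is a quantitative form of the ODE method \citep{benaim}, with a stopping time in the spirit of \citet{li}. The second is a stopped stochastic version of the last-iterate inequality of \citet{zamani}, and its proof follows that of \citet[Lemma~4]{km}. For the stepsizes \eqref{eq:base}, these bounds take the following form.

\begin{lemma}\label{lem:cycle}
Let $b=1$ and $\epsilon\le F\le\Fmax$. Run the cycle of level $F$, and let
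\[
  w=\min\{f(x_0),2F\},\qquad \omega=\min\{\epsilon,1/F\}+w^2/F .
\]
Then $1+f(x_n)\le e(1+w)$ on the event $A$ of Lemma~\ref{lem:track}, and
\[
  \Prob(A^c)\le C\delta\omega/F,\qquad \E[f(x_n)\one_A]\le w+C\delta\omega(1+\ln n).
\]
\end{lemma}

The failure probability is $O(\delta(1+w)^2/F^2)$, while a successful next cycle reduces the cost of a failure to $O(\rho F)$. The product of these two quantities decays as the level grows, so the contributions of all cycles can be summed.

\begin{theorem}\label{thm:ub}
Let $\kappa_0\ge\kappa_1\ge1$, $\rho\ge20$, $\Lambda_0=\ln(e\kappa_0)$ and $\delta=c/(\rho\Lambda_0)^2$, where $c$ is a sufficiently small universal constant. On every instance, SGD with the schedule \eqref{eq:base}--\eqref{eq:levels} satisfies
\[
  \E[f(x_K)-f^*]\le4\epsilon,\qquad\text{where}\quad K=O\big(\rho^2\Lambda_0^2\,[\kappa_0^2\kappa_1^2+\kappa_1^6]\big).
\]
The first cycle alone has $O(\rho^2\Lambda_0^2[\kappa_0^2\kappa_1^2+\kappa_1^5])$ steps, and its last iterate has error at most $12\epsilon$ with probability at least $1/2$.
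\end{theorem}

Combining the three theorems gives our main result.

\begin{corollary}\label{cor:main}
Let $\kappa_0\ge\kappa_1\ge C$. Let $K_\infty$ be the least length of a schedule that guarantees $\E[f(x_K)-f^*]\le\epsilon$ on every instance, and let $K_m$ be the least such length among schedules with at most $m$ peaks. Then
\[
  K_\infty=\tilde\Theta\big(\kappa_0^2\kappa_1^2+\kappa_1^6\big),\qquad
  \ln K_m=\Theta\big(\kappa_1/m+\ln\kappa_0\big)\quad\text{for all }m\ge1 .
\]
If error $\epsilon$ is required only with probability $1/2$, the least length is $\tilde\Theta(\kappa_0^2\kappa_1^2+\kappa_1^5)$, and one peak suffices. All statements remain true if arbitrary outputs are allowed.
\end{corollary}

For $\kappa_0=\kappa_1=\kappa$, the comparison in expectation is as follows. AdamW takes $O(\kappa^3)$ iterations, the best schedule takes $\tilde\Theta(\kappa^6)$, and the best schedule with one warm-up takes $e^{\Theta(\kappa)}$. Polynomial complexity is possible exactly when $\Omega(\kappa/\ln\kappa)$ peaks are allowed. Theorem~\ref{thm:ub} also gives the bound $\tilde O(\kappa^6)$ with $\kappa=R\ell(\epsilon^2)/\epsilon\ge1$ for every growth function $\ell$ considered by \citet{km}.

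Warm restarts were proposed on empirical grounds by \citet{sgdr}. Oscillating stepsizes are known to accelerate gradient descent on quadratics \citep{agarwal,oymak,goujaud}, where the gain comes from the long steps. Here the gain comes from the repeated returns to short steps, and it is needed only because of the noise.

Finally, we delimit the lower bounds. They concern the iteration \eqref{eq:sgd}, without momentum or mini-batching. Their oracles have rare large responses, which \eqref{ass} permits, and we make no claim about light-tailed noise. The instance in Theorem~\ref{thm:lb} depends on the schedule and has dimension $2K+4$.

\newpage
\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:level}}

\paragraph{The function.}
The function \eqref{eq:hard} is convex and non-negative, and it vanishes at $(R/2,-R/2,0,0,0)\in Q$. Note that $\mu\le G\le\nu$ and $\ln_+\mu\le R/8$. By \eqref{eq:phi}, all subgradients of $f$ have norm at most $\sqrt2\,[1+f(x)]$, we have $f(0)\le\max\{\mu R/2,F\}=8F$, and
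\begin{equation}\label{eq:safe}
  f(x)\ge\phi_\mu(R/2-s)\ge\mu R/8=2F\qquad\text{whenever }s\le R/4 .
\end{equation}
It therefore suffices to bound from below the probability that $s\le R/4$ at every iterate. We use two kinds of points.

A point is \emph{in the valley} if $0\le s\le R/4$, $-1/2\le u\le0$ and $|y|\le1$. There the second term of \eqref{eq:hard} is at most $F$. Hence $\nabla f=-\mu\be_s$ and $1+f\ge G$.

For $r\ge144L$, a point is \emph{$r$-trapped} if $s\ge0$, $u\ge-1/2$ and $|y|\ge r/6-5/2$. Since $N\ge1$, we have $4+\ln(2048K)\le12L$. So at such a point
\[
  (u+|y|+\ln G-1)-\ln\nu\ge r/6-4-\ln(2048K)\ge r/12 .
\]
The second term of \eqref{eq:hard} is then at least $\nu r/12\ge\nu>8F$, and the first is at most $8F$. Hence
\begin{equation}\label{eq:trap}
  f\ge\nu r/12\ge\nu,\qquad \nabla f=\nu(\be_u+\sign(y)\be_y)\qquad\text{at $r$-trapped points.}
\end{equation}

\paragraph{Windows.}
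Let $H=R/(64\mu)$, so that $N=(GH/2)^2$, and let
\[
  \theta_0=1/(2K\nu),\qquad\theta_1=H/K,\qquad\theta_2=4R/G .
\]
These thresholds satisfy
\begin{equation}\label{eq:theta}
  \theta_1\nu\ge2R^2,\qquad\theta_0\le\theta_1,\qquad\mu\theta_2\le64,\qquad\theta_2\le H/2,
\end{equation}
where the last inequality uses $R\ge2^{13}$. Call step $k$ \emph{tiny} if $\eta_k<\theta_0$, \emph{huge} if $\eta_k\ge\theta_2$, and \emph{counted} otherwise. There are $n_F$ counted steps. A counted step is \emph{large} if $\eta_k\ge\theta_1$.

Split the steps into consecutive windows. A window ends as soon as it contains a huge step, or the sum of its large stepsizes reaches $H$. In the second case we call it \emph{full}. A full window has no huge step. The final window may be unfinished. In any window, the large stepsizes sum to at most $3H/2$, and the stepsizes below $\theta_1$ sum to at most $H$. Therefore
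\begin{equation}\label{eq:progress}
  \mu\sum_{k\text{ in the window, not huge}}\eta_k\le\tfrac52\mu H=\tfrac5{128}R .
\end{equation}

Consider a full window with $n$ counted steps and with large steps $t_1<\dots<t_I$. For $i<I$, let $n_i\ge1$ be the number of counted steps in $(t_i,t_{i+1}]$. By \eqref{eq:theta},
\begin{equation}\label{eq:window}
  \sum_{i<I}\eta_{t_i}\ge H/2,\qquad\sum_{i<I}n_i\le n .
\end{equation}
For this window and $i<I$, define
\[
  \beta=\max\Big\{(144L)^2,\frac{N}{nL}\Big\},\quad
  r_i=\sqrt{\beta n_i},\quad
  p_i=\min\Big\{1,\frac{\eta_{t_i}^2G^2}{r_i^2}\Big\},\quad
  q_i=\frac{144}{r_i^2}.
\]

\paragraph{The oracle.}
We first give rules that depend on the step number $k$ and on bits $B_0,\dots,B_{k-1}$. A sample is a triple $\xi_k=(U_k,\sigma_k,\sigma_k')$ of independent variables, where $U_k$ is uniform on $[0,1]$ and the other two are fair signs. Drawing $B_k$ with mean $p$ means setting $B_k=\one\{U_k\le p\}$. The \emph{kick} of a full window is the first step $t_i$ with $i<I$ and $B_{t_i}=1$, if there is one. The response at step $k$ and point $x$ is as follows.
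\begin{enumerate}[label=(R\arabic*)]
  \item If $k$ is huge, set $B_k=0$ and return $\nabla f(x)+\sigma_kG\be_z$.
  \item If $k=t_i$ with $i<I$ in a full window that has had no kick yet, draw $B_k$ with mean $p_i$ and return $\nabla f(x)+\sigma_kB_k(r_i/\eta_k)\be$. Here $\be=\be_z$ if $r_i\ge4R$, and $\be=\be_y$ otherwise.
  \item If the kick of the current window was at $t_i$ with $r_i<4R$, and $k\in(t_i,t_{i+1}]$ is counted, draw $B_k$ with mean $q_i$ and return $(B_k/q_i)\nabla f(x)+\one\{k=t_{i+1}\}\sigma_k\nu\be_z$.
  \item Otherwise, set $B_k=0$ and return $\nabla f(x)$.
\end{enumerate}
Index the coordinates of $\chi$ by $\{0,\dots,K-1\}\times\{0,1\}$. To each response we add the recording term $\sigma_k'\zeta\be_{(k,B_k)}$, where $\zeta=\min\{1,1/\sum_k\eta_k\}$. Every rule is unbiased at every point.

We now define a time-independent oracle. Suppose that the non-zero coordinates of $\chi$ are exactly $(i,B_i)$ for $i<k$, for some $k<K$ and some bits $B_i$. Then the oracle applies the rule for this step and these bits, provided that its second moment at $x$ is at most $4[1+f(x)]^2$. In all other cases, it returns $\nabla f(x)$. This oracle satisfies \eqref{ass} with $M_0=M_1=2$.

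The projection at step $k$ multiplies its argument by a factor $\lambda_k\in(0,1]$, so it preserves the support of $\chi$. Hence SGD follows the rules as long as the moment condition holds. The condition holds in each of the following situations:
\begin{itemize}
  \item for (R1) and (R2) in the valley, where the second moment is at most $\mu^2+G^2+1\le3G^2$;
  \item for (R3) at $r_i$-trapped points, where it is at most $2\nu^2/q_i+\nu^2+1\le3f^2+1$ by \eqref{eq:trap};
  \item for (R4) at all points, where it is at most $2(1+f)^2+1$.
\end{itemize}

The rules define the bits as functions of $U_0,\dots,U_{K-1}$ alone. In terms of these bits, call a full window \emph{good} if it has a kick and $B_k=0$ at all of its steps of type (R3). Let $\mathcal E$ be the event that all full windows are good.

\paragraph{The trajectory on $\mathcal E$.}
We show by induction over the steps that, on $\mathcal E$, only the three situations above occur, every iterate is in the valley or trapped, and every window starts in the valley with $s\le R/8$.

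While this holds, each step increases $s$ by $\eta_k\mu$ or by $0$, and then multiplies it by $\lambda_k$. By \eqref{eq:progress}, we have $0\le s\le R/8+5R/128\le R/4$ after every step that is not huge. Apart from the scaling, $u$ changes only at tiny steps taken from trapped points. These decrease it by at most $K\theta_0\nu=1/2$ in total, so $-1/2\le u\le0$. In the valley, $y$ is only scaled, except at a kick along $\be_y$. It remains to examine huge steps and kicks.

\emph{A huge step.} It is taken from the valley and ends its window. Before the projection, $|z|\ge\eta_kG-R\ge\frac34\eta_kG$. Hence $\lambda_k\le4R/(3\eta_kG)\le1/3$ and $\lambda_k\eta_k\mu\le4R\mu/(3G)\le22$. The new point is in the valley, with $s\le R/12+22\le R/8$.

\emph{A kick with $r_i\ge4R$.} Before the projection, $|z|\ge3R$. Hence $\lambda_{t_i}\le1/3$, and the iterate stays in the valley.

\emph{A kick with $r_i<4R$.} By \eqref{eq:theta}, the step has length at most $64+4R+1\le5R$. Hence $\lambda_{t_i}\ge1/6$, and the new point has $|y|\ge(r_i-1)/6$. At the steps strictly between $t_i$ and $t_{i+1}$, the response is the recording term, plus the exact gradient if the step is tiny. The projection is non-expansive, so these steps move the iterate by at most $1+\sqrt2K\theta_0\nu\le2$ in total. Thus the iterate remains $r_i$-trapped until step $t_{i+1}$ is taken. At that step the gradient is hidden, and before the projection $|z|\ge\theta_1\nu-R\ge R^2$. Hence $\lambda_{t_{i+1}}\le1/R$. The new point has $|y|\le1$ and is back in the valley.

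We have shown that every full window contains a step with $\lambda_k\le1/3$ and ends in the valley. At its end, $s\le R/24+5R/128\le R/8$. This completes the induction. In particular, $s\le R/4$ at all iterates on $\mathcal E$.

\paragraph{The probability of $\mathcal E$.}
Different windows are independent. In a full window, the probability of having no kick is
\[
  \prod_{i<I}(1-p_i)
  \overset{(a)}{\le}\exp\Big(-\frac{G^2}{\beta}\sum_{i<I}\frac{\eta_{t_i}^2}{n_i}\Big)
  \overset{(b)}{\le}\exp\Big(-\frac{N}{\beta n}\Big),
\]
where (a) uses $1-\min\{1,t\}\le e^{-t}$, and (b) uses \eqref{eq:window} and the Cauchy--Schwarz inequality. Given a kick at $t_i$, some step of type (R3) has $B_k=1$ with probability at most $n_iq_i=144/\beta$. So the window is good with probability at least
\[
  \big(1-e^{-N/(\beta n)}\big)\big(1-144/\beta\big).
\]
Since $144/\beta\le1/2$, the second factor is at least $e^{-288/\beta}\ge e^{-288Ln/N}$. For the first factor there are two cases. If $\beta=(144L)^2$, we use $1-e^{-1/t}\ge1/(1+t)\ge e^{-t}$ with $t=(144L)^2n/N$. Otherwise, the first factor equals $1-e^{-L}\ge1-1/(3N)\ge e^{-n/N}$. In both cases, the window is good with probability at least $\exp(-CL^2n/N)$. Multiplying over the full windows gives $\Prob(\mathcal E)\ge\exp(-CL^2n_F/N)$. Together with \eqref{eq:safe}, this proves the lemma.\qed

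\subsection{Proof of Theorem~\ref{thm:lb}}

We use $b=2$, so $R=\kappa_1/2\ge2^{13}$. For every level $F\ge\epsilon$, we have $N\le R^4/\epsilon^2\le\kappa_0^4$, and hence $L=O(\Lambda)$.

For part (a), apply Lemma~\ref{lem:level} with $F=\epsilon$. Then $N=\Omega(R^4/\epsilon^2)=\Omega(\kappa_0^2\kappa_1^2)$ and $n_F\le K$. The probability in the lemma is at least $3/4$ if $c$ is small enough.

For parts (b) and (c), let $D=2^{14}K^2R$, so that $\ln D=O(\Lambda)$. The number $n_F$ counts the stepsizes in the interval $[4R/(DG),4R/G)$. These intervals are disjoint for the values
\[
  G=e^{R/16}D^j\le e^{R/8},\qquad j=0,\dots,\lfloor R/(16\ln D)\rfloor .
\]
Hence one of these values has $n_F\le16K\ln D/R$. For it, $N\ge R^4/2048^2$ and $2F\ge G\ge e^{R/16}$. Lemma~\ref{lem:level} gives, for every output,
\[
  \Prob\big(f(\hat x)\ge e^{R/16}\big)\ge\exp(-CK\Lambda^3/R^5).
\]
Take $c$ small enough. Under the hypothesis of (b), the right-hand side is at least $3/4$, and $e^{R/16}\ge2\epsilon$. Under the hypothesis of (c), it exceeds $e^{-R/16}$, so $\E f(\hat x)>1\ge\epsilon$.\qed

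\subsection{Proof of Theorem~\ref{thm:peaks}}

We use $b=2$, so $R=\kappa_1/2\ge4$. The hypothesis reads $(65K)^{2m}<\mu$, and in particular $64K\le\mu$. The function in \eqref{eq:hard2} is convex and has minimum $0$ at $(R,0)\in Q$. Both coordinates of its gradient are at most $1+f$ in absolute value. So the second moment of the oracle is at most $3(1+f)^2$, and \eqref{ass} holds. By \eqref{eq:phi}, whenever $s\le R/2$ we have $f\ge\mu R/4\ge\mu$, and the first coordinate of the response equals $-\mu$.

Let $\theta=R/(4K\mu)$. The set $\{k:\eta_k\ge\theta\}$ consists of at most $m$ maximal intervals, which we call runs. Let $\mathcal E$ be the event that $B=1$ at the first step of each run. Then $\Prob(\mathcal E)\ge(65K)^{-2m}$. We show by induction that, on $\mathcal E$, all iterates have $0\le s\le R/2$, and each step in a run produces a point with $s\le R/20$ and $|y|\ge R/2$.

The steps outside the runs increase $s$ by at most $K\theta\mu=R/4$ in total, so they keep $s\le R/20+R/4\le R/2$. Now consider a step in a run, and let $g$ be the second coordinate of the response. If $B=1$, then $|g|\ge(65K-1)(1+f)\ge64K\mu$. If $B=0$, then the step is not the first of its run. So $|y|\ge R/2$ and $|g|\ge e^{R/2}=\mu^2\ge64K\mu$. In both cases, $r=\eta_k|g|$ satisfies $r\ge16R$ and $r\ge64\eta_k\mu$. The point $(s',y')$ before the projection therefore satisfies
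\[
  0\le s'\le R/2+\eta_k\mu\le\tfrac3{64}r,\qquad |y'|\ge r-R\ge\tfrac{15}{16}r>R .
\]
Its projection lies on the boundary of $Q$ and has $s\le|y|/20$. This gives $s\le R/20$ and $|y|\ge R/2$, and completes the induction.

On $\mathcal E$, every output has $s\le R/2$. Hence $\E f(\hat x)\ge\mu(65K)^{-2m}>1\ge\epsilon$.\qed

\subsection{Proof of Lemma~\ref{lem:track}}

By \eqref{ass} and Jensen's inequality, $\norm{\nabla f}\le1+f$. By \citet[Lemma~1]{km}, this bound is equivalent to the $1$-Lipschitzness of $\ln(1+f)$. The latter does not depend on the selection of subgradients. Hence
\begin{equation}\label{eq:loglip}
  1+f(x)\le e^{\norm{x-x'}}[1+f(x')],\qquad \norm v\le1+f(x)\quad\text{for all }v\in\partial f(x).
\end{equation}
Let $g_t$ be the response at $x_t$, and let $\E_t$ denote expectation conditional on the samples before step $t$. Let $A_t$ be the event that $\norm{x_i-\bar x_i}\le1$ for all $i\le t$. By \eqref{eq:loglip},
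\begin{equation}\label{eq:moment}
  \norm{\nabla f(x_t)}^2\le\E_t\norm{g_t}^2\le e^2a_t^2\qquad\text{on }A_t .
\end{equation}

\paragraph{The failure probability.}
The optimality condition for $\bar x_{t+1}$ gives $\bar x_{t+1}=\proj_Q(\bar x_t-h_tv_t)$ for some $v_t\in\partial f(\bar x_{t+1})$. Since $f(\bar x_{t+1})\le f(\bar x_t)$, we have $\norm{v_t}\le a_t$ and $\norm{\bar x_{t+1}-\bar x_t}\le h_ta_t$. Let $D_t=\norm{x_t-\bar x_t}^2$. On $A_t$,
\begin{align*}
  \E_tD_{t+1}
  &\overset{(a)}{\le}D_t-2h_t\langle\nabla f(x_t)-v_t,x_t-\bar x_t\rangle+h_t^2\E_t\norm{g_t-v_t}^2\\
  &\overset{(b)}{\le}D_t-2h_t\langle\nabla f(x_t)-v_t,\bar x_{t+1}-\bar x_t\rangle+h_t^2\E_t\norm{g_t-v_t}^2\\
  &\overset{(c)}{\le}D_t+[2(e+1)+(e+1)^2]h_t^2a_t^2\le D_t+22h_t^2a_t^2,
\end{align*}
where (a) uses the non-expansiveness of the projection, (b) uses the monotonicity of $\partial f$ at the points $x_t$ and $\bar x_{t+1}$, and (c) uses \eqref{eq:moment}. Stop the process $D_t$ when it first exceeds $1$. At time $n$, the stopped process has expectation at most $22\sum_{t<n}h_t^2a_t^2$, and it exceeds $1$ on $A^c$. Markov's inequality gives the first claim.

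\paragraph{The last iterate.}
Let
\[
  V_t=\min_{z\in Q}\Big[f(z)+\frac{\norm{x_t-z}^2}{2H_t}\Big]\ge0,
\]
and let $z_t$ be the minimizer. The convexity of $f$ and the strong convexity of this objective give
\[
  \langle\nabla f(x_t),x_t-z_t\rangle\ge f(x_t)-f(z_t)\ge\norm{x_t-z_t}^2/H_t .
\]
Since $H_{t+1}=H_t-h_t$, on $A_t$ we obtain
\[
  \E_t\norm{x_{t+1}-z_t}^2\le\Big(1-\frac{2h_t}{H_t}\Big)\norm{x_t-z_t}^2+e^2h_t^2a_t^2
  \le\frac{H_{t+1}}{H_t}\norm{x_t-z_t}^2+8h_t^2a_t^2 .
\]
Using $z_t$ as a candidate in the definition of $V_{t+1}$ gives $\E_tV_{t+1}\le V_t+4h_t^2a_t^2/H_{t+1}$ on $A_t$. As $V_{t+1}\ge0$ and $A_{t+1}\subset A_t$, it follows that
\[
  \E[V_n\one_A]\le V_0+4\sum_{t<n}h_t^2a_t^2/H_{t+1}.
\]
Finally, convexity gives $V_n\ge f(x_n)-\frac12H_n\norm{\nabla f(x_n)}^2$. On $A$, this is at least $f(x_n)-4h_{n-1}a_n^2$. Together with the definition of $V_0$, this proves \eqref{eq:last}.\qed

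\subsection{Proof of Lemma~\ref{lem:cycle}}

In normalized units, $\gamma=\delta/R^4\le1/8$, the cap in \eqref{eq:base} equals $\delta\epsilon/R^2$, and $\Fmax=e^{2R}$. By \eqref{eq:loglip}, $f\le\Fmax$ on $Q$. Let $T=R^2/F$, $\tau_t=\sum_{i<t}h_i$, and let $h=h_{n-1}$ be the largest stepsize of the cycle. Summing the geometric part of \eqref{eq:base} shows that
\begin{equation}\label{eq:h}
  h_t\le\gamma(\tau_t+R^2/\Fmax),\qquad h_t\le h_{t+1}\le2h_t .
\end{equation}
Since $\tau_{n-1}<T$ and $F\le\Fmax$, we get $h\le2\gamma T\le T/4$ and $T\le\tau_n\le2T$. Moreover, $hT\le2\gamma T^2=2\delta/F^2$, and the cap gives $hT\le\delta\epsilon/F$. Therefore
\begin{equation}\label{eq:hT}
  hT(1+w^2)\le2\delta\omega/F .
\end{equation}

The values $f(\bar x_t)$ are non-increasing. The optimality condition for $\bar x_{t+1}$ gives $2h_tf(\bar x_{t+1})\le\norm{\bar x_t-x^*}^2-\norm{\bar x_{t+1}-x^*}^2$. Hence
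\begin{equation}\label{eq:prox}
  \sum_{t<n}h_tf(\bar x_{t+1})\le2R^2,\qquad \tau_tf(\bar x_t)\le2R^2,\qquad f(\bar x_t)\le f(x_0).
\end{equation}
In particular, $f(\bar x_n)\le w$. By \eqref{eq:loglip}, $1+f(x_n)\le e(1+w)$ on $A$.

\paragraph{The failure probability.}
By Lemma~\ref{lem:track}, it suffices to show that
\begin{equation}\label{eq:S}
  S=\sum_{t<n}h_t^2a_t^2\le16\delta\omega/F .
\end{equation}
If $f(x_0)\le2F$, then $a_t\le1+w$. So $S\le4hT(1+w^2)$, and \eqref{eq:S} follows from \eqref{eq:hT}. Otherwise, $w=2F$ and $\omega/F\ge4$. By \eqref{eq:h} and \eqref{eq:prox},
\[
  h_tf(\bar x_t)\le3\gamma R^2,\qquad
  \sum_{t<n}h_tf(\bar x_t)\le3\gamma R^2+2\sum_{t<n}h_tf(\bar x_{t+1})\le5R^2 .
\]
Consequently,
\[
  S\le2\sum_{t<n}h_t^2+2\sum_{t<n}h_t^2f(\bar x_t)^2\le4hT+30\gamma R^4\le8\delta\omega/F+30\delta\le16\delta\omega/F .
\]

\paragraph{The last iterate.}
We take $x=x_0$ or $x=x^*$ in \eqref{eq:last}. Since $H_0\ge T$, the better choice makes the first two terms sum to at most $w$. We split the remaining terms into two groups.

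If $\tau_t<T/2$, then $H_{t+1}\ge\tau_n-\tau_t-h_t\ge T/4$. These indices contribute at most $16S/T$.

If $\tau_t\ge T/2$, then \eqref{eq:prox} gives $f(\bar x_t)\le\min\{f(x_0),4F\}\le2w$, so $a_t^2\le5(1+w^2)$. The stepsizes are non-decreasing, so $H_{t+1}\ge(n-t)h_t$. These indices, together with the final term of \eqref{eq:last}, contribute at most $20h(1+w^2)(2+\ln n)$.

By \eqref{eq:hT} and \eqref{eq:S}, the two groups sum to at most $C\delta\omega(1+\ln n)/(FT)$. It remains to note that $FT=R^2\ge1$.\qed

\subsection{Proof of Theorem~\ref{thm:ub}}

We use $b=1$, so $R=\kappa_1$ and $R^4/\epsilon^2=\kappa_0^2\kappa_1^2$.

\paragraph{The number of iterations.}
Count the steps below the cap and the steps at the cap separately. This bounds the length of cycle $j$ by
\[
  n_j\le2+\frac{2R^4}{\delta}\ln\Big(1+\frac{\Fmax}{\epsilon}\Big)+\frac{R^4}{\delta\epsilon F_j}.
\]
Both $m$ and the logarithm are $O(R+\ln(1/\epsilon))$, and $\sum_j1/F_j\le2/\epsilon$. Hence
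\[
  n_0=O\big(\delta^{-1}[R^4/\epsilon^2+R^5]\big),\qquad K=O\big(\delta^{-1}[R^4/\epsilon^2+R^6]\big),
\]
as claimed. In particular, $\ln n_j\le\ln n_0=O(\Lambda_0+\ln(1/\delta))$.

Let $C$ be the constant of Lemma~\ref{lem:cycle}, and define
\[
  \alpha=C\delta(2\rho+1+\ln n_0),\qquad J=\lceil2\log_2(1/\epsilon)\rceil .
\]
Since $J+1=O(\Lambda_0)$ and $\delta=c/(\rho\Lambda_0)^2$, we have $\alpha(J+1)=O(c\ln(1/c))$. We choose $c$ so that
\begin{equation}\label{eq:c}
  \alpha(J+1)\le\tfrac1{18},\qquad 8C\delta\rho^2\le\tfrac12 .
\end{equation}

\paragraph{The expected error.}
Let $X_j$ be the iterate at the start of cycle $j$, and let $X_m=x_K$. For $0\le j\le m$, define $F_j=\rho^j\epsilon$ and
\[
  w_j=\min\{f(X_j),2F_j\},\qquad\omega_j=\min\{\epsilon,1/F_j\}+w_j^2/F_j .
\]
Then $w_0\le2\epsilon$, and $w_m=f(x_K)$ because $F_m\ge\Fmax$. We will use two bounds on $\omega_j$:
\begin{equation}\label{eq:omega}
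  \omega_j\le\epsilon+2w_j,\qquad\omega_j\le(1+w_j)^2/F_j .
\end{equation}
Apply Lemma~\ref{lem:cycle} to cycle $j$, conditionally on $X_j$. On the event $A$ we use $w_{j+1}\le f(X_{j+1})$, and on its complement we use $w_{j+1}\le2\rho F_j$. This gives
\begin{align}
  \E w_{j+1}&\le\E w_j+\alpha\,\E\omega_j,\label{eq:first}\\
  \E(1+w_{j+1})^2&\le e^2\,\E(1+w_j)^2+2+8C\delta\rho^2F_j\,\E\omega_j\le10\,\E(1+w_j)^2,\label{eq:second}
\end{align}
where the last inequality uses \eqref{eq:c} and \eqref{eq:omega}.

For the early cycles, \eqref{eq:first} and the first bound in \eqref{eq:omega} give $\E w_{j+1}+\epsilon/2\le(1+2\alpha)(\E w_j+\epsilon/2)$. By \eqref{eq:c},
\[
  \E w_{\min\{J,m\}}\le\tfrac52e^{1/9}\epsilon\le3\epsilon .
\]
For the later cycles, \eqref{eq:second} gives $\E(1+w_j)^2\le9\cdot10^j$. Since $\rho\ge20$, the second bound in \eqref{eq:omega} yields $\E\omega_j\le9\cdot2^{-j}/\epsilon$. Summing \eqref{eq:first} over $J\le j<m$ and using $2^{-J}\le\epsilon^2$, we obtain
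\[
  \E f(x_K)=\E w_m\le3\epsilon+18\alpha\,2^{-J}/\epsilon\le4\epsilon .
\]

\paragraph{The first cycle.}
We have $\omega_0\le5\epsilon$. By Lemma~\ref{lem:cycle} and \eqref{eq:c}, $\Prob(A^c)\le5C\delta\le1/4$ and $\E[f(X_1)\one_A]\le2\epsilon+5\alpha\epsilon\le3\epsilon$. Markov's inequality gives $\Prob(f(X_1)>12\epsilon)\le1/4+1/4$.\qed

\subsection{Proof of Corollary~\ref{cor:main}}

Theorem~\ref{thm:ub} with $\rho=20$ and accuracy $\epsilon/4$ gives the upper bound on $K_\infty$. Its first cycle, with accuracy $\epsilon/12$, gives the upper bound for probability $1/2$ and has one peak.

The conclusion of Theorem~\ref{thm:lb}(a) implies that the expected error is at least $3\epsilon/2$. Also, $\Lambda=O(\ln\kappa_0)$ whenever $K\le2\kappa_0^6$. So parts (a) and (c) of that theorem give the lower bound on $K_\infty$, and parts (a) and (b) give the lower bound for probability $1/2$.

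For $\kappa_1$ large enough, these bounds imply $K_m\ge K_\infty\ge\kappa_0$. Theorem~\ref{thm:peaks} gives $\ln K_m\ge\kappa_1/(16m)-\ln65$. Together, they show that $\ln K_m=\Omega(\kappa_1/m+\ln\kappa_0)$.

Conversely, apply Theorem~\ref{thm:ub} with accuracy $\epsilon/4$ and $\rho=\max\{20,(4\Fmax/\epsilon)^{1/m}\}$. The resulting schedule has at most $m$ peaks. Since $\Fmax/\epsilon\le\kappa_0e^{2\kappa_1}$, we get
\[
  \ln K_m\le2\ln\rho+O(\ln\kappa_0)=O(\kappa_1/m+\ln\kappa_0).
\]
All the upper bounds hold for the last iterate, and all the lower bounds hold for every output.\qed

\end{document}
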